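\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{A Short Convergence Proof for Bi-orthogonal\\ Nonnegative Matrix Tri-Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem for Mirzal's bi-orthogonal nonnegative matrix tri-factorization algorithm has three parts: the objective does not increase, every limit point is stationary, and a limit point exists. We prove the first two in about a page, from Taylor's inequality and one continuous residual. The proof uses no auxiliary functions, treats the three factors at once, and does not assume bounded iterates. The full statement cannot be proved, because it is false: for a $5\times3$ data matrix and suitable positive starting points, no descent method has a stationary limit point. We prove the third part once the objective is below an explicit level, and show that this level is best possible.
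\end{abstract}

\section{Introduction}\label{intro}

Nonnegative matrix factorization (NMF) approximates a matrix $\bA\in\mathbb{R}_+^{M\times N}$ by a product of nonnegative factors. To cluster rows and columns together, Ding et al.~\cite{Ding} proposed the bi-orthogonal nonnegative matrix tri-factorization (BNMtF)
\[
\bA\approx\bB\bS\bC,\qquad \bB\in\mathbb{R}_+^{M\times P},\quad \bS\in\mathbb{R}_+^{P\times Q},\quad \bC\in\mathbb{R}_+^{Q\times N},
\]
in which the columns of $\bB$ and the rows of $\bC$ are to be orthonormal.

Lin \cite{Lin} turned the multiplicative updates of Lee and Seung \cite{Lee} into additive updates whose limit points are stationary. Mirzal carried these updates over to orthogonality penalties, first on one factor \cite{Mirzal14} and then for BNMtF \cite{Mirzal}. For other multiplicative schemes, Zhao and Tan \cite{Zhao} give an analysis based on surrogate functions and coercive regularizers, and Takahashi et al.~\cite{Takahashi} give one for updates modified to keep all variables positive.

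The analysis in \cite{Mirzal} rearranges the factors into block diagonal matrices, builds auxiliary functions, and compares them with explicit expansions of the objective, separately for $\bB$ and $\bS$. We replace this by the textbook sufficient decrease argument \cite[Section 1.2]{Bertsekas}. The apparent obstacle is that the algorithm scales the gradient by a factor which is discontinuous and may tend to zero. However, that factor times the squared gradient is continuous, and it vanishes exactly where the optimality conditions hold. One can therefore pass to the limit directly. The plan of showing that the steps vanish, and so carrying a limit point from one factor to the next, is that of Lin \cite{Lin}.

The existence of a limit point is a different matter. The argument for it in \cite[Theorem 10]{Mirzal} deals with a column of $\bB$ that equals zero, but not with one that tends to zero. Section \ref{counter} shows that this gap cannot be closed. Theorem \ref{main} is the corrected statement, and its proof is in the appendix.

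\section{Bi-orthogonal nonnegative matrix tri-factorization}\label{problem}

Write $\bX=(\bB,\bS,\bC)$. We use $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\succeq$ for entrywise order, and $\odot$ for the entrywise product. Given $\alpha,\beta\ge0$, the problem is
\begin{equation}\label{J}
\min_{\bX\succeq\bzero}\;J(\bX)=\frac12\|\bA-\bB\bS\bC\|^2+\frac\alpha4\|\bC\bC^T-\bI\|^2+\frac\beta4\|\bB^T\bB-\bI\|^2 .
\end{equation}
The gradients are
\begin{align*}
\nabla_{\bB}J&=\bB\bS\bC\bC^T\bS^T+\beta\bB\bB^T\bB-\bA\bC^T\bS^T-\beta\bB,\\
\nabla_{\bC}J&=\bS^T\bB^T\bB\bS\bC+\alpha\bC\bC^T\bC-\bS^T\bB^T\bA-\alpha\bC,\\
\nabla_{\bS}J&=\bB^T\bB\bS\bC\bC^T-\bB^T\bA\bC^T .
\end{align*}
These are the formulas used in \cite{Mirzal}. The weights are printed there as $\alpha/2$ and $\beta/2$; we use the weights that match the gradients and the algorithm. The other way of removing the mismatch is covered after Theorem \ref{onestep}.

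Let $x_i$ run over the entries of $\bX$, and let $g_i=\partial J/\partial x_i$. A point $\bX\succeq\bzero$ is \emph{stationary} if it satisfies the Karush--Kuhn--Tucker (KKT) conditions
\begin{equation}\label{kkt}
g_i\ge0\quad\text{and}\quad x_ig_i=0\qquad\text{for all }i.
\end{equation}

\section{The additive algorithm for BNMtF}\label{algorithm}

Fix $\sigma>0$. Put $\bar x_i=x_i$ if $g_i\ge0$, and $\bar x_i=\max(x_i,\sigma)$ if $g_i<0$. A \emph{step} with parameter $\delta>0$ acts on one factor and replaces $\bX$ by $\bX+\bd$, where
\begin{equation}\label{update}
d_i=-\frac{\bar x_i\,g_i}{h_i+\delta}
\end{equation}
on that factor and $d_i=0$ elsewhere. For the factors $\bB$, $\bC$ and $\bS$ respectively, the $h_i$ are the entries of
\[
\bar\bB\bS\bC\bC^T\bS^T+\beta\bar\bB\bar\bB^T\bar\bB,\qquad
\bS^T\bB^T\bB\bS\bar\bC+\alpha\bar\bC\bar\bC^T\bar\bC,\qquad
\bB^T\bB\bar\bS\bC\bC^T .
\]
We need only two facts about them: they are bounded on bounded sets, and $h_i\ge\max(0,g_i)$ for $\bX\succeq\bzero$. The second follows from the gradient formulas, since $\bar x_i\ge x_i\ge0$.

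Mirzal's algorithm \cite[Algorithm 3]{Mirzal} starts from $\bX_0\succeq\bzero$ and acts cyclically on $\bB$, $\bC$, $\bS$. We number the single steps, writing $\bX_{j+1}=\bX_j+\bd_j$ for the step with parameter $\delta_j$. The $k$th iterate is thus $\bX_{3k}=(\bB^{(k)},\bS^{(k)},\bC^{(k)})$.

The theorems of \cite{Mirzal} assume that the parameters are ``sufficiently large''. Their role there is to make $J(\bX+\bd)$ at most the value of an auxiliary function, and this requirement, written out, is
\begin{equation}\label{decrease}
J(\bX+\bd)\le J(\bX)-\tfrac12\Delta,\qquad\text{where}\quad \Delta=-\sum_i g_id_i=\sum_i|g_i||d_i| .
\end{equation}
We call a run \emph{admissible} if
\begin{itemize}
\item[(i)] every step satisfies \eqref{decrease}, and
\item[(ii)] $\inf_j\delta_j>0$, and $\delta_j$ is bounded along every subsequence on which $\bX_j$ is bounded.
\end{itemize}

\begin{theorem}\label{main}
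For each $R\ge\max(1,\sigma)$ there is a number $\delta_*(R)$ such that \eqref{decrease} holds whenever $\bX\succeq\bzero$, $\|\bX\|\le R$ and $\delta\ge\delta_*(R)$. Every admissible run stays nonnegative and has the following properties.
\begin{enumerate}
\item No step increases $J$, and $J(\bX_{3k+3})=J(\bX_{3k})$ if and only if $\bX_{3k}$ is stationary.
\item Every limit point is stationary.
\item If $J(\bX_j)<\frac14\min(\alpha,\beta)$ for some $j$, then the run is bounded, and so has a limit point.
\end{enumerate}
\end{theorem}

Parts 1 and 2 are Theorems 8 and 9 of \cite{Mirzal}, without their hypothesis that the iterates are bounded. Part 3 replaces Theorem 10 of \cite{Mirzal}.

Some upper restriction on the $\delta_j$, as in (ii), has to be read into \cite[Theorem 9]{Mirzal}. Otherwise one could start at a nonstationary point and let $\delta_j$ grow so fast that $\sum_j\|\bd_j\|$ is less than the distance to the closed set of stationary points. That run would converge to a nonstationary point.

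Admissible runs exist from every starting point, and one need not know $\delta_*$ to produce them. At each step, start from a fixed $\delta_{\min}>0$ and multiply by a fixed $\tau>1$ until \eqref{decrease} holds. If $\|\bX_j\|\le R$, the search stops with $\delta_j\le\max(\delta_{\min},\tau\delta_*(R))$, which gives (ii).

Algorithm 4 of \cite{Mirzal} is this search with the weaker test $J(\bX+\bd)\le J(\bX)$. It therefore also stops, satisfies (ii), and never increases $J$. Its run is admissible if, for instance, it is bounded by $R$ and $\delta_{\min}\ge\delta_*(R)$. In general, though, the weaker test does not enforce the hypothesis ``sufficiently large''. In the scalar case $\bA=\bS=0$, $\bC=\beta=1$, $\sigma\le1/5$, $\delta=3/125$, it accepts the step from $\bB=1/5$ to $\bB=7/5$, which leaves $J$ unchanged. For runs that pass only the weaker test, our proofs still give part 3, and show that the limit of a convergent run is stationary. We do not claim part 2 for all such runs.

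\section{A counterexample}\label{counter}

The next result concerns the problem \eqref{J} itself, and not any particular algorithm.

\begin{theorem}\label{false}
Let $\alpha\ge0$, $\beta>0$, $\ell>\beta/4$ and $P=Q=3$. There is a matrix $\bA\in\mathbb{R}_+^{5\times3}$ for which $J<\ell$ at some entrywise positive point, but no stationary point has $J\le\ell$.
\end{theorem}

Start from such a positive point. If a nonnegative sequence does not increase $J$, its limit points have $J\le\ell$, so none of them is stationary. Hence the three assertions of \cite{Mirzal} cannot all hold, however the $\delta_j$ are chosen; this includes Algorithm 4 of \cite{Mirzal}. By part 2 of Theorem \ref{main}, an admissible run from this point has no limit point at all. Transposing the problem exchanges $\alpha$ and $\beta$, so for $\alpha,\beta>0$ the level $\frac14\min(\alpha,\beta)$ in part 3 cannot be raised.

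The construction uses a diagonal block to force uniqueness of the factorization, a device familiar from separable NMF \cite{Donoho}. It places one column of $\bB$ almost midway between the other two, and the penalty then shrinks that column to zero. Loss of minimizers through rescaling is also known in sparse NMF; see \cite{Marmin}.

\begin{proof}
\emph{The matrix.} Choose $c\in(0,1)$ with $\beta(1+2c^2)/4<\ell$. Take unit vectors $\bv_1,\bv_2\in\mathbb{R}_+^2$ with $\bv_1^T\bv_2=c$, and let $\bv_3$ be the unit vector along $\bv_1+\bv_2$. For $0<\varepsilon<1$, the matrix
\[
\bU=\begin{bmatrix}\varepsilon\bI_3\\ \sqrt{1-\varepsilon^2}\;[\bv_1\ \bv_2\ \bv_3]\end{bmatrix}
\]
has unit columns $\bu_p$. The numbers $K_{pr}=(\bu_p^T\bu_r)^2$ satisfy $K_{12}=(1-\varepsilon^2)^2c^2$ and $K_{13}=K_{23}=(1-\varepsilon^2)^2(1+c)/2$. Since $c^2<c$, we can fix $\varepsilon$ so small that
\begin{equation}\label{angles}
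1+K_{12}<2K_{13}<2 .
\end{equation}
We take $\bA=\lambda\bU$ for a positive integer $\lambda$.

\emph{Points below $\ell$.} Let $\bB=\bU\operatorname{diag}(1,1,\eta)$, $\bS=\lambda\operatorname{diag}(1,1,1/\eta)$ and $\bC=\bI$. Then $\bB\bS\bC=\bA$, and $J\to\beta(1+2K_{12})/4<\ell$ as $\eta\downarrow0$. By continuity, for every $\lambda$ there are positive points with $J<\ell$.

\emph{An identity at stationary points.} The gradient formulas give
\[
\bB^T\nabla_{\bB}J-(\nabla_{\bS}J)\bS^T=\beta\big((\bB^T\bB)^2-\bB^T\bB\big).
\]
At a stationary point the left side has zero diagonal, by \eqref{kkt}. If the columns of $\bB$ are nonzero, write them as $\sqrt{t_p}\,\hat\bb_p$ with $\|\hat\bb_p\|=1$. Dividing the $p$th diagonal entry by $\beta t_p$ gives
\begin{equation}\label{balance}
\sum_{r=1}^3(\hat\bb_p^T\hat\bb_r)^2\,t_r=1\qquad(p=1,2,3).
\end{equation}

\emph{Choice of $\lambda$.} Suppose that for every $\lambda$ there is a stationary point with $J\le\ell$, and let $\lambda\to\infty$. The penalty keeps $\bB$ bounded, and $\bB\bS\bC/\lambda\to\bU$. As $\bU$ has rank 3, the columns of $\bB$ are eventually nonzero. Write $\bB\bS\bC/\lambda=\hat\bB\bW$, where
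\[
\hat\bB=[\hat\bb_1\ \hat\bb_2\ \hat\bb_3],\qquad \bW=\operatorname{diag}(\sqrt{t_p})\,\bS\bC/\lambda\succeq\bzero .
\]
By nonnegativity each entry of $\bW$ is at most $\|\hat\bB\bW\|$. So $\hat\bB$, $\bW$ and the $t_p$ converge along a subsequence. The limits, for which we keep the same names, are nonnegative and satisfy \eqref{balance} and $\hat\bB\bW=\bU$.

The first three rows of $\hat\bB\bW=\bU$ show that $\bW$ has a nonnegative inverse. Thus $\bW$ maps the nonnegative orthant onto itself, and so permutes the coordinate rays. Since $\hat\bB$ and $\bU$ have unit columns, they differ only by a permutation of columns. After relabelling, \eqref{balance} reads $\sum_rK_{pr}t_r=1$. Twice the third equation minus the first two is
\[
(2K_{13}-1-K_{12})(t_1+t_2)+(2-2K_{13})\,t_3=0 .
\]
By \eqref{angles} all the $t_r$ vanish, contradicting \eqref{balance}. Hence some $\lambda$ has the required property.
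\end{proof}

\section{Conclusions}\label{conclusion}

The nonincreasing property and the stationarity of limit points need almost none of the structure of BNMtF. Their proofs use only that $J$ is nonnegative and twice continuously differentiable, together with the two facts about $h_i$. The existence of a limit point does depend on the objective. It holds below the level $\frac14\min(\alpha,\beta)$ and can fail arbitrarily close above it.

For $\alpha,\beta>0$, all three properties can be obtained from every starting point by changing the problem. Add $\frac\gamma2\|\bS\|^2$ to $J$, with $\gamma>0$, and add $\gamma\bar\bS$ to the denominators for $\bS$. The same proofs apply, and the sublevel sets are now compact, as in the regularized setting of \cite{Zhao}.

\appendix

\section{Convergence analysis}\label{appendix}

Theorems \ref{onestep}--\ref{bounded} together prove Theorem \ref{main}. For $\bX\succeq\bzero$, define the residual
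\[
r_i(\bX)=\bar x_i\,g_i^2=\max\big\{x_ig_i^2,\ \sigma\min(g_i,0)^2\big\}.
\]
The second expression shows that $r_i$ is continuous, and that $r_i=0$ exactly when \eqref{kkt} holds for the index $i$. By \eqref{update},
\begin{equation}\label{residual}
\Delta=\sum_i\frac{r_i(\bX)}{h_i+\delta},
\end{equation}
where the sum runs over the factor being updated. We write $\Delta_j$ for the value of $\Delta$ at step $j$.

\subsection{Nonincreasing property of $J(\bX_j)$}

\begin{theorem}\label{onestep}
Let $\bX\succeq\bzero$ and $R\ge\max(1,\sigma,\|\bX\|)$. Every step from $\bX$ satisfies $\bX+\bd\succeq\bzero$ and
\begin{equation}\label{length}
\|\bd\|^2\le R\Delta/\delta .
\end{equation}
Let $L>0$ bound the norms of $\nabla J$ and $\nabla^2J$ on the ball of radius $R+1$ about $\bzero$. Then \eqref{decrease} holds for all $\delta\ge\delta_*(R):=RL$.
\end{theorem}

\begin{proof}
If $g_i\le0$, then $d_i\ge0$. If $g_i>0$, then $\bar x_i=x_i$ and $g_i\le h_i$, so $|d_i|\le x_i$. Thus $\bX+\bd\succeq\bzero$. Since $\bar x_i\le R$ and $h_i\ge0$, we have $|d_i|\le R|g_i|/\delta$. Multiplying by $|d_i|$ and summing gives \eqref{length}. For $\delta\ge RL$ the same bound gives $\|\bd\|\le1$, so Taylor's inequality and \eqref{length} yield
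\[
J(\bX+\bd)\le J(\bX)-\Delta+\tfrac L2\|\bd\|^2\le J(\bX)-\tfrac12\Delta .\qedhere
\]
\end{proof}

One could instead keep the weights $\alpha/2,\beta/2$ of \cite{Mirzal} and put their true gradient in \eqref{update}. Then $g_i\le h_i$ may fail. We use it only for nonnegativity, which for $\delta\ge\delta_*(R)$ follows from $g_i\le L\le\delta$. So the analysis covers that reading too. Theorem \ref{false} also applies to it, after doubling $\alpha$ and $\beta$.

\begin{theorem}\label{monotone}
In an admissible run no step increases $J$, and $J(\bX_{3k+3})=J(\bX_{3k})$ if and only if $\bX_{3k}$ is stationary.
\end{theorem}

\begin{proof}
By \eqref{decrease}, $J$ does not increase. If three consecutive steps leave $J$ unchanged, their values of $\Delta$ vanish. The steps are then zero by \eqref{length}, and all $r_i(\bX_{3k})$ vanish by \eqref{residual}. Conversely, at a stationary point \eqref{residual} and \eqref{length} make every step zero.
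\end{proof}

\subsection{Limit points of the sequence $\{\bX_j\}$}

\begin{theorem}\label{stationary}
Every limit point of an admissible run is stationary.
\end{theorem}

\begin{proof}
Summing \eqref{decrease} gives $\sum_j\Delta_j\le2J(\bX_0)$, so $\Delta_j\to0$. Let $\bX_j\to\bX^*$ along a subsequence, which we may choose so that its steps all act on the same factor. Along it $h_i+\delta_j$ is bounded, so \eqref{residual} and continuity give $r_i(\bX^*)=0$ on that factor. Also $\bd_j\to\bzero$ along it, by \eqref{length} and $\inf_j\delta_j>0$. Hence $\bX_{j+1}\to\bX^*$ as well. The same argument, applied to the indices $j+1$ and then $j+2$, gives $r_i(\bX^*)=0$ on the other two factors.
\end{proof}

\begin{theorem}\label{bounded}
If $0\le\ell<\frac14\min(\alpha,\beta)$, then the set $\{\bX\succeq\bzero: J(\bX)\le\ell\}$ is bounded. In particular, an admissible run that enters this set is bounded.
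\end{theorem}

\begin{proof}
Put $\mu=\sqrt{4\ell/\min(\alpha,\beta)}<1$. On this set, the penalties in \eqref{J} confine the squared norms of the columns $\bb_p$ of $\bB$ and the rows $\bc_q$ of $\bC$ to $[1-\mu,1+\mu]$. Since $\bB\bS\bC\succeq s_{pq}\bb_p\bc_q\succeq\bzero$,
\[
(1-\mu)\,s_{pq}\le s_{pq}\|\bb_p\|\|\bc_q\|\le\|\bB\bS\bC\|\le\|\bA\|+\sqrt{2\ell}.
\]
A run that does not increase $J$ cannot leave the set.
\end{proof}

This completes the proof of Theorem \ref{main}.

\subsection{Convergence of the whole sequence}

In \cite{Mirzal}, convergence means the three properties discussed above. The following supplement, which is not used in Theorem \ref{main}, gives convergence in the literal sense whenever a limit point exists. It adapts the argument of Absil et al.~\cite{Absil} by means of the standard substitution $\bX=\bY\odot\bY$ (see, e.g., \cite{Ouyang}). We use the {\L}ojasiewicz inequality \cite{Loj,Absil}: for a real polynomial $F$ and a point $\bY^*$, there are $\theta\in(0,1)$ and $\kappa>0$ such that $|F(\bY)-F(\bY^*)|^\theta\le\kappa\|\nabla F(\bY)\|$ for all $\bY$ near $\bY^*$.

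\begin{theorem}\label{whole}
An admissible run with a limit point $\bX^*$ converges to $\bX^*$.
\end{theorem}

\begin{proof}
Apply the inequality to $F(\bY)=J(\bY\odot\bY)$ at the entrywise square root of $\bX^*$. This gives a ball $\mathcal N$ about $\bX^*$ such that
\[
|J(\bX)-J(\bX^*)|^{2\theta}\le4\kappa^2\sum_ix_ig_i^2\qquad(\bX\in\mathcal N,\ \bX\succeq\bzero).
\]
Put $e_k=J(\bX_{3k})-J(\bX^*)$ and $D_k=\Delta_{3k}+\Delta_{3k+1}+\Delta_{3k+2}$. Then $e_k\downarrow0$ and $D_k\le2(e_k-e_{k+1})$. We may assume $e_k>0$ for all $k$, since otherwise the run is eventually constant.

Let $\bX_{3k}\in\mathcal N$; the constants below do not depend on $k$. By \eqref{length}, the next three points lie in a fixed bounded set and within $O(\sqrt{D_k})$ of $\bX_{3k}$. When the turn of the entry $x_i$ comes, \eqref{residual} and (ii) give $x_ig_i^2\le r_i=O(D_k)$. Until then $x_i$ has not moved, and $g_i$ has changed by $O(\sqrt{D_k})$. Hence $\sum_ix_ig_i^2=O(D_k)$ at $\bX_{3k}$, and so $e_k^\theta=O(\sqrt{D_k})$. By concavity of $t^{1-\theta}$,
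\[
\|\bd_{3k}\|+\|\bd_{3k+1}\|+\|\bd_{3k+2}\|=O\big(\sqrt{D_k}\big)=O\big(D_ke_k^{-\theta}\big)=O\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big).
\]
The right side telescopes. Choose $k$ with $\|\bX_{3k}-\bX^*\|$ and $e_k$ small enough. By induction the run then never leaves $\mathcal N$ and has finite length. It therefore converges, and its limit is $\bX^*$.
\end{proof}

\end{document}
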